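# Sharp Limits of Polynomial Threshold Algorithms for Dense Planted Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-round partition algorithm of Onsjö and Watanabe labels each vertex by the sign of a quadratic polynomial in the edges. We determine the best that signs of arbitrary degree-$k$ polynomials can do. We consider a planted bisection of $N$ vertices, with edge probabilities $p>r$ bounded away from 0 and 1, and with the label of one vertex fixed. Let $\mu=N^{(k-1)/2}\big((p-r)/\sqrt{(p+r)(2-p-r)}\big)^k$. For fixed $k\ge2$ and $\mu\le\ln N$, the least probability of mislabeling a vertex is $(1+o(1))\Phi(-\mu)$, where $\Phi$ is the normal distribution function. Recovering the whole partition with high probability has a sharp threshold at $\mu^2=2\ln N$. Both limits are attained by $k$ rounds of linearized belief propagation, and for $k=2$ by the algorithm of Onsjö and Watanabe.

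## 1 Introduction

We prove sharp lower bounds for a class of partition algorithms that contains the algorithm `PartByPseudoBP2` of Onsjö and Watanabe [OW05]. They showed that it finds a planted bisection of $2n$ vertices with probability at least $1-2n\exp(-\Omega(n(p-r)^4/p^2))$. On dense graphs this needs $p-r$ of order $(\log n/n)^{1/4}$, far above what other methods need. They asked for a sharper bound, and for a bound covering a few more rounds. We give both for dense graphs, and show that no other polynomials of the same degree can do better.

We first specify the *planted solution model*. Let $N=2n$ and $V=\{1,\dots,N\}$. Choose $\sigma\in\{\pm1\}^V$ uniformly subject to $\sum_a\sigma_a=0$ and $\sigma_1=+1$. Independently for each pair $e=\{a,b\}$, put an edge with probability $p$ if $\sigma_e:=\sigma_a\sigma_b$ is $+1$, and with probability $r$ otherwise. **Throughout, $q_0\le r<p\le1-q_0$ for a constant $q_0>0$**, and $N\to\infty$. We study the following algorithms.

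**Degree-$k$ Rule**
**Data:** For each $i\ne1$, a real polynomial $f_i$ of degree at most $k$ in the edge indicators.
**Output:** The label $+1$ for vertex 1, and $\mathrm{sg}(f_i)$ for each other vertex $i$, where $\mathrm{sg}(0)=+1$.
**Remark.** The coefficients may depend arbitrarily on $N,p,r$. By averaging, our lower bounds also hold for random coefficients independent of the input.

`PartByPseudoBP2` is a degree-2 rule, whether it is run with the true parameters or with guesses fixed in advance. Any $k$ rounds of linear message passing, with weights affine in the edge indicators, form a degree-$k$ rule. This allows any initial vector, damping, momentum, or splitting of the graph chosen in advance.

Let $\mathrm{err}(f)=\Pr[\mathrm{sg}(f)\ne\sigma_i]$. Let $\mathrm{err}_k$ be its minimum over all $f$ of degree at most $k$, which is the same for all $i\neq1$. Put

$$q=\frac{p+r}2,\qquad \epsilon=\frac{p-r}{2\sqrt{q(1-q)}},\qquad \lambda=\epsilon\sqrt N,\qquad \mu=\frac{\lambda^k}{\sqrt N}.\tag{1}$$

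We write `LinBP` for $k$ rounds of linearized belief propagation started at vertex 1 (Section 2). For $k=2$ it is `PartByPseudoBP2`.

**Theorem 1.** Fix $k\ge2$ and suppose that $\mu\le\ln N$. Then
$$\mathrm{err}_k=(1+o(1))\,\Phi(-\mu),$$
and `LinBP` attains this error up to a factor $1+o(1)$.

The estimate is multiplicative, so it remains sharp when the error is polynomially small. It does not by itself settle recovery of the whole partition, since a rule might concentrate its mistakes on rare inputs. The next theorem excludes this.

**Theorem 2.** Fix $k\ge2$ and $0<\gamma<2$.

(a) If $\mu^2\le(2-\gamma)\ln N$, then for large $N$ every degree-$k$ rule fails to output $\sigma$ with probability at least a constant $c(k,\gamma,q_0)>0$.

(b) If $\mu^2\ge2\ln N$, then `LinBP` outputs $\sigma$ with probability $1-o(1)$.

Thus the threshold for degree $k$ is
$$p-r=(1+o(1))\,2\sqrt{q(1-q)/N}\;(2N\ln N)^{1/(2k)}.$$
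For $k=2$ this is $(1+o(1))\,2\sqrt{q(1-q)}\,(\ln n/n)^{1/4}$. So the exponent and the logarithm in [OW05] are both necessary, and no quadratic rule beats that algorithm even in the constant.

The *pseudo beliefs* of [OW05] differ from ordinary beliefs in that a message sent to a vertex does not exclude the message received from it. Call the linear version with this modification `LinPseudoBP`. The modification costs nothing for two rounds, but it has a price later.

**Theorem 3.** Fix an even $k\ge2$ and suppose that $\mu\le\ln N$. After $k$ rounds, `LinPseudoBP` mislabels a given vertex $i\neq 1$ with probability $(1+o(1))\Phi(-\mu/\sqrt{\mathrm{Cat}_{k-1}})$. Here $\mathrm{Cat}_{k-1}=\frac1k\binom{2k-2}{k-1}$, which is $1,5,42$ for $k=2,4,6$.

Finally we let the degree grow.

**Theorem 4.** (a) If $\lambda\ge1$ and $1\le k\le\ln N/(2\ln\lambda+160\ln\ln N)$, then $\mathrm{err}_k=1/2-o(1)$.

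(b) If $\lambda\to\infty$, then $\mathrm{err}_k=o(1)$ for some $k\le(1+o(1))\ln N/(2\ln\lambda)+2$.

Hence the degree needed for vanishing error is $\Theta(\ln N/\ln\lambda)$ whenever $\lambda\ge(\ln N)^{\Omega(1)}$.

### 1.1 Related Works

Without a restriction on the algorithm, recovery in the dense model becomes possible at $\lambda^2\sim2\ln N$ [MNS16]. Condon and Karp [CK01] handle $p-r\ge n^{-1/2+\Omega(1)}$ in linear time. Yamamoto and Watanabe [YW07] observed that the pseudo belief update without thresholding is the power method. Sums over self-avoiding paths were used for partitioning by Massoulié [Mas14] and by Hopkins and Steurer [HS17]. Theorem 4(b) is a routine calculation of that kind, included to show that (a) is tight.

The closest lower bounds concern the *mean squared error* of polynomials. They are due to Schramm and Wein [SW22] and Sohn and Wein [SW25], and to Montanari and Wein [MW22], who proved message passing optimal in that sense for rank-one matrix estimation. Such bounds do not control the sign, since the second moment of a polynomial may come from a small set of inputs. Our Claim 1 builds on the averaging over the signal and the cumulant recursion of [SW22].

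Lower bounds for signs of polynomials are recent. Diakonikolas, Kane, Liu and Pittas [DKLP25] proved one for non-Gaussian component analysis, and showed that signs can succeed where second-moment criteria predict failure. Hsieh et al. [Hetal26] treat symmetric polynomials and subgraph counts, and Yu [Yu26] studies the detection of noisy random lifts. These works concern telling a planted distribution from a null one. In our problem that task is easy: the signed triangle count does it once $\lambda\to\infty$. We know of no earlier sharp error rate or recovery threshold for signs of arbitrary polynomials in a planted graph model.

Two other ideas are borrowed. Claim 2 fixes the influential variables, as in the regularity lemma of [DSTW10]. Claims 3 and 4 follow the Malliavin–Stein approach to normal approximation and asymptotic independence [NPR10, NR14], which we need with relative error.

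## 2 The Base Algorithms

Let $A_e$ be the indicator of an edge at $e$, and put $Y_e=(A_e-q)/\sqrt{q(1-q)}$. Figure 1 states the algorithms.

```
program LinBP(G, p, r, k);
begin
  set msg(1→j) to 1 for all j, and all other messages to 0;
  repeat k times do {
    for each i ≠ 1:  x(i) ← sum over j ≠ i of ε·Y(ij)·msg(j→i);
    for each i ≠ 1 and j ≠ i, in parallel:
        msg(i→j) ← x(i) − ε·Y(ij)·msg(j→i);                (*)
    set msg(1→j) to 0 for all j;
  }
  output +1 for vertex 1, and sg(x(i)) for each i ≠ 1;
end-program
```

*Figure 1: `LinBP`. In `LinPseudoBP`, line (\*) is `msg(i→j) ← x(i)`. Both use $O(kN^2)$ arithmetic operations.*

### 2.1 A Derivation as Sums over Walks

The weight $\epsilon Y_e$ equals $(p-r)/(p+r)$ on edges and $-(p-r)/(2-p-r)$ on non-edges. These are the weights $h_+$ and $-h_-$ of [OW05]. So `LinPseudoBP` is their algorithm under the conventions of their analysis: the initial value is too small to reach a threshold, and vertex 1 is silent after the first round. (Counting $i$ as its own non-neighbor changes (2) below by $O(N^{-1/2})$ for $k=2$, which affects none of our estimates.)

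Unrolling the updates shows that, up to a positive factor, the value at $i$ is
$$x_i=N^{-(k-1)/2}\sum_w Y_{w_0w_1}\cdots Y_{w_{k-1}w_k}.\tag{2}$$
For `LinPseudoBP` the sum is over all walks in the complete graph from $w_0=1$ to $w_k=i$ that never return to 1. For `LinBP` the walks must also satisfy $w_{j+1}\ne w_{j-1}$.

There are $M=(N-2)\cdots(N-k)$ simple paths with $k$ edges between distinct vertices $a,b$. Writing $z^K=\prod_{e\in K}z_e$, define the *path polynomial*
$$P_{ab}(z)=P^{(k)}_{ab}(z)=M^{-1/2}\sum_K z^K,$$
where $K$ runs over these paths. A *unit path combination* is a polynomial $X=\sum_{a<b}u_{ab}P_{ab}$ with $\sum u_{ab}^2=1$.

## 3 Analysis of Degree-$k$ Rules

We show that, in the range of Theorem 1, a polynomial depends on the labels essentially only through its projection on the path polynomials. We then show that this projection carries Gaussian noise which the rest of the polynomial cannot cancel.

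We write all polynomials in multilinear form, $h(z)=\sum_S\hat h(S)z^S$, and regard a rule as a polynomial in $Y$. The norm $\|h\|$ and the inner product are those of the coefficient vectors, so the $P_{ab}$ are orthonormal. We write $\partial^H=\prod_{e\in H}\partial_e$ for partial derivatives. The letter $C$ denotes constants that depend only on $q_0$. All estimates are uniform over the polynomials involved.

A *noise vector* $Z$ consists of independent Bernoulli variables with parameters in $[q_0,1-q_0]$, each standardized to mean 0 and variance 1. Then $\|h(Z)\|_2=\|h\|$. We use the following known facts.

**Proposition 1.** Let $h\neq 0$ have degree at most $k$, and let $Z$ be a noise vector.

(a) For $m\ge2$, $\|h(Z)\|_m\le(Cm)^{k/2}\|h\|$. Hence $|h(Z)|\le e(Cm)^{k/2}\|h\|$ with probability at least $1-e^{-m}$.

(b) For $x>0$, $\ \Pr[|h(Z)|\le x]\le Ck(x/\|h\|)^{1/k}+C^kx^{-3}\sum_e\|\partial_eh\|^3$.

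Part (a) is hypercontractivity [OD14, Ch. 10]. For Gaussian inputs, the first term in (b) is the Carbery–Wright bound [CW01]. By the invariance principle [MOO10; OD14, §11.6], passing to Gaussian inputs changes $\mathrm E\,\psi(h)$ by at most $C^k\|\psi'''\|_\infty\sum_e\|\partial_eh\|^3$. A smooth $\psi$ between the indicators of $[-x,x]$ and $[-2x,2x]$ then gives (b).

We put the graphs for all labelings on one probability space. Take independent uniform $U_e\in[0,1]$, independent of $\sigma$, and let $A_e=1$ when $U_e\le q+\sigma_e(p-r)/2$. For given $\sigma$, let $Z=Z^\sigma$ be the standardization of $A$. Let $W_e$ be the standardized indicator of $U_e\le q$. Then $W$ is independent of $\sigma$, and
$$Y_e=\epsilon\sigma_e+s_eZ_e,\quad s_e=1+O(\epsilon),\quad \Pr[Y_e\ne W_e]\le\epsilon,\quad \mathrm E[Z_eW_e]=1-O(\epsilon).$$
Comparing one monomial at a time gives, for each $\sigma$,
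$$\|h(sZ)-h(Z)\|_2\le C^k\epsilon\|h\|,\qquad \|h(Z)-h(W)\|_2\le\sqrt{Ck\epsilon}\,\|h\|.\tag{3}$$

### 3.1 Separating the Labels from the Noise

Let $f$ have degree at most $k$. We may assume $f\ne0$, since $0$ and $1$ have the same sign. Define $f_\sigma(z)=f((z_e+\epsilon\sigma_e)_e)$, so that $f(Y)=f_\sigma(sZ)$. Let $\mathrm E_*$ be the average over *all* $\sigma\in\{\pm1\}^V$, and put $g=\mathrm E_*f_\sigma$. Since $f$ and $g$ have the same top-degree part, we may scale $f$ so that $\|g\|=1$. Define
$$c_{ab}=\langle g,P_{ab}\rangle,\quad Q(\sigma)=\sum_{a<b}c_{ab}\sigma_a\sigma_b,\quad \tau^2=\sum_{a<b}c_{ab}^2\le1,\quad \tau_a^2=\sum_{b\ne a}c_{ab}^2 .$$

**Claim 1.** We have
$$\mathrm E_*\|f_\sigma-g\|^2\le(Ck)^{4k}\sum_{j=1}^k\lambda^{2j}/N.\tag{4}$$
For fixed $k\ge2$ we also have
$$\mathrm E_*\|f_\sigma-g-\mu Q(\sigma)\|^2=O\Big(\sum_{j=1}^{k-1}\lambda^{2j}/N+\mu^2/N\Big).\tag{5}$$

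**Proof.** For an edge set $H$, let $B(H)$ be its set of odd-degree vertices. Call $H$ *even* if $B(H)=\emptyset$. Taylor's formula gives
$$f_\sigma=\sum_H\epsilon^{|H|}\sigma^{B(H)}\partial^Hf,\qquad g=\sum_{F\text{ even}}\epsilon^{|F|}\partial^Ff.$$
Define numbers $\kappa_H$ recursively by $\sum_{F\subseteq H,\ F\text{ even}}\kappa_{H\setminus F}=1$. Since $\partial_e^2=0$, and $B(H\setminus F)=B(H)$ for even $F\subseteq H$, substituting the formula for $g$ verifies that
$$f_\sigma=\sum_H\kappa_H\,\epsilon^{|H|}\sigma^{B(H)}\partial^Hg.\tag{6}$$

The recursion gives the following facts by induction on $|H|$.

- $\kappa_H=1$ if $H$ is empty or a path, and $\kappa_H=0$ if $H$ is even and nonempty.
- $\kappa$ is multiplicative over vertex-disjoint unions, because the recursion factors. Hence $\kappa_H=0$ if $H$ has an even component.
- $|\kappa_H|\le(j+1)^j$ for $|H|=j$, because $1+\sum_{l<j}\binom jl j^l\le(j+1)^j$.

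Now let $|H|=j\ge1$, $B(H)=B$ and $\kappa_H\ne0$. Each component of $H$ contains at least two vertices of $B$. So $H$ has at most $j-1$ vertices outside $B$. Equality forces a tree with two odd vertices, that is, a path. As $H$ has at most $2j$ vertices, there are at most $2N^{j-1}(2j^2)^j$ such sets for given $B$ and $j$. At most $2N^{j-2}(2j^2)^j$ of them are not paths.

The characters $\sigma^B$ are orthonormal under $\mathrm E_*$. Applying Cauchy–Schwarz for each $B$ in (6), we get
$$\mathrm E_*\|f_\sigma-g\|^2\le\Big(\max_{B\ne\emptyset}\sum_{B(H)=B,\ |H|\le k}\kappa_H^2\epsilon^{2|H|}\Big)\sum_H\|\partial^Hg\|^2.$$
The last sum is $\sum_S2^{|S|}\hat g(S)^2\le2^k$. This proves (4).

The paths with $k$ edges contribute exactly $\epsilon^k\sqrt M\,Q(\sigma)=(1+O(1/N))\mu Q(\sigma)$ to (6). The same estimate for the remaining terms gives (5). □

We transfer these bounds to the planted model. Let $h_\sigma$ be either difference in Claim 1. Its coefficients have degree at most $2k$ in $\sigma$. Proposition 1(a) and Minkowski's inequality give $(\mathrm E_*\|h_\sigma\|^m)^{2/m}\le(Cm)^{2k}\mathrm E_*\|h_\sigma\|^2$. The planted model conditions $\sigma$ on an event of probability $\Omega(N^{-1/2})$. Therefore, in that model,
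$$\Pr\big[\|h_\sigma\|^2>(Cm)^{2k}\,\mathrm E_*\|h_\sigma\|^2\big]=O(\sqrt N e^{-m}).\tag{7}$$

### 3.2 Polynomials That Nearly Ignore the Labels

Even if $f(Y)$ is close to $g(W)$, their signs may differ, because $g(W)$ may vanish with constant probability. We deal with this by comparing $f$ with its own restrictions, which again have degree at most $k$.

**Claim 2.** Let $1\le k\le\ln N$ and $\eta=(\ln N)^{-18k}$. Suppose that $\epsilon\le\eta$ and $\Pr[|f(Y)-g(W)|>\eta]\le\eta$. Then for some $\pi\in[C^{-k},1]$,
$$\mathrm{err}(f)\ge(1-\pi)\,\mathrm{err}_k+\pi\,(1/2-o(1)).$$
In particular, if $f$ attains $\mathrm{err}_k$, then $\mathrm{err}_k\ge1/2-o(1)$.

**Proof.** Let $x=(\ln N)^{-2k}$, so that $\eta=x^9$. Let $J=\{e:\|\partial_eg\|>x^4\}$. Since $\sum_e\|\partial_eg\|^2\le k$, we have $|J|\le kx^{-8}$. Let $\rho=W_J$, and let $f_\rho,g_\rho$ be obtained by fixing the variables in $J$ to $\rho$.

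Call $\rho$ *good* if $\|g_\rho\|\ge1/2$, and let $\pi$ be the probability of this. We have $\mathrm E\|g_\rho\|^2=1$ and $\mathrm E\|g_\rho\|^4\le\mathrm E\,g(W)^4\le C^k$. The Paley–Zygmund inequality gives $\pi\ge C^{-k}$. Also,
$$\mathrm E\sum_{e\notin J}\|\partial_eg_\rho\|^3\le\sum_{e\notin J}\mathrm E|\partial_eg(W)|^3\le C^kx^4.$$
Applying Proposition 1(b) to each good $g_\rho$, we obtain
$$\Pr[\rho\text{ is good and }|g(W)|\le x]\le C\pi/\ln N+C^kx.$$

When $|g(W)|>x$, the signs of $f(Y)$ and $g(W)$ agree, outside an event of probability $\eta$. Moreover $\sigma_i$ is independent of $W$, and it takes each value with probability $1/2+O(1/N)$. So good $\rho$ contribute at least $\pi(1/2-o(1))-C^kx$ to $\mathrm{err}(f)$.

For the other $\rho$, note that $f(Y)=f_\rho(Y)$ unless $Y_J\ne W_J$, which has probability at most $\epsilon|J|\le kx$. Now $\rho$ is independent of $\sigma$ and the edges outside $J$, and $\mathrm{err}(f_\rho)\ge\mathrm{err}_k$. So these $\rho$ contribute at least $(1-\pi)\mathrm{err}_k-kx$. Finally, $C^kx=o(\pi)$. □

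**Proof of Theorem 4(a).** The hypothesis gives $k\le\ln N$ and $\epsilon\le\mu\le(\ln N)^{-80k}$. Let $f$ attain $\mathrm{err}_k$. Use (4), and (7) with $m=2\ln N$. With probability at least $1-1/N$, the labeling satisfies $\|f_\sigma-g\|\le(C\ln N)^{3k}\mu$. For such $\sigma$, (3) gives
$$\|f(Y)-g(W)\|_2\le(C\ln N)^{3k}\sqrt\mu\le\eta^2.$$
Hence $\Pr[|f(Y)-g(W)|>\eta]\le\eta^2+1/N\le\eta$, and Claim 2 applies. The constant rule $-1$ shows that $\mathrm{err}_k\le1/2$. □

### 3.3 The Noise in a Path Combination

From now on $k\ge2$ is fixed, except in the proof of Theorem 4(b). Put
$$m=\ln^3N,\qquad \delta=N^{-1/(100k)},\qquad L=N^{1/50}.$$
A quantity is *negligible* if it is at most $N^{O(1)}e^{-m}$. For $|x|=O(\ln N)$, negligible terms are $o(\Phi(x)^2)$, and $\Phi(x+o(1/\ln N))=(1+o(1))\Phi(x)$. We use both facts freely.

In this subsection $Z$ is any noise vector, $X$ is any unit path combination, and polynomials are evaluated at $Z$. Define $\Gamma(X,R)=\frac1k\sum_e\partial_eX\,\partial_eR$.

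**Claim 3.** We have $\max_e\|\partial_eX\|=O(N^{-1/2})$. For every $R$ of degree at most $k$,
$$\|\Gamma(X,R)-\langle X,R\rangle\|_2=O(N^{-1/2})\,\|R\|.$$

**Proof.** A given vertex $v$ is internal to at most a fraction $(k-1)/(N-2)$ of the paths between any two endpoints. So the sum of $\hat X(K)^2$ over the paths having $v$ as an internal vertex is $O(1/N)$. Every edge of a path has an internal endpoint, and the first statement follows.

Below, a coefficient indexed by $S\sqcup T$ is zero unless $S$ and $T$ are disjoint. If a path is split into nonempty edge sets $S$ and $T$, then both touch some internal vertex $v$. Hence, for vectors $y,z$ indexed by nonempty sets of fewer than $k$ edges,
$$\sum_{S,T}|\hat X(S\sqcup T)y_Sz_T|\le O(N^{-1/2})\sum_v\Big(\sum_{S\text{ touches }v}y_S^2\Big)^{1/2}\Big(\sum_{T\text{ touches }v}z_T^2\Big)^{1/2}.$$
The sum over $v$ is at most $2k\|y\|\|z\|$. So the matrix $(\hat X(S\sqcup T))_{S,T\ne\emptyset}$ has operator norm $O(N^{-1/2})$.

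We have $Z_e^2=1+\beta_eZ_e$ with $\beta_e$ bounded. Expand $\Gamma$ using this identity. In each term, let $S$ consist of the differentiated edge and the shared edges at which the summand 1 is chosen. This gives
$$\Gamma(X,R)=\sum_{T,T'}\beta^{T\cap T'}Z^{T\cup T'}\sum_{S\ne\emptyset}\frac{|S|}k\hat X(S\sqcup T)\hat R(S\sqcup T').$$
If $T=\emptyset$, then $|S|=k$ and so $T'=\emptyset$. These terms add up to $\langle X,R\rangle$. Among the other terms, each monomial arises from $O(1)$ pairs $(T,T')$. Applying the operator norm bound for each $T'$, their squared norm is at most $O(1/N)\sum_{S,T'}\hat R(S\sqcup T')^2=O(\|R\|^2/N)$. □

Call a smooth function $\psi:\mathbb R^2\to[e^{-2m},4]$ *tame* if its partial derivatives of orders 1, 2 and 3 are bounded in absolute value by $L\psi$. Let $\xi$ be a standard normal variable independent of everything else.

**Claim 4.** Let $R$ have degree at most $k$, with $\langle X,R\rangle=0$ and $\|R-\hat R(\emptyset)\|\le L$. For every tame $\psi$,
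$$\mathrm E\,\psi(X,R)=(1+o(1))\,\mathrm E\,\psi(\xi,R).$$

**Proof.** For $0\le t\le1$, let $F=(tX+\sqrt{1-t^2}\,\xi,\ R)$ and $\varphi(t)=\mathrm E\,\psi(F)$. Gaussian integration by parts gives
$$\varphi'(t)=\mathrm E[X\psi_x(F)-t\psi_{xx}(F)].$$

Let $\mathrm E_e$ average over $Z_e$ alone, and let $z^-<z^+$ be its two values. The point $F$ is affine in $Z_e$, with slope $d_e=(t\partial_eX,\partial_eR)$ and corresponding values $F^\pm$. We claim that
$$\mathrm E_e[Z_e\psi_x(F)]=\mathrm E_e[\nabla\psi_x(F)\cdot d_e]+O(L^3|d_e|^2)\,\mathrm E_e\psi(F).$$
The left side equals $(\psi_x(F^+)-\psi_x(F^-))/(z^+-z^-)$, which is the mean of $\nabla\psi_x\cdot d_e$ on the segment $[F^-,F^+]$. If $|d_e|\le1/L$, then $\psi$ varies by a bounded factor on this segment, and the bound on third derivatives gives the estimate. If $|d_e|>1/L$, then each of the two expectations is $O(L(1+|d_e|))\mathrm E_e\psi(F)$, which also suffices.

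Since $X=\frac1k\sum_eZ_e\partial_eX$, we get $|\varphi'(t)|\le\mathrm E[\psi(F)\Delta]$, where
$$\Delta=L|\Gamma(X,X)-1|+L|\Gamma(X,R)|+O(L^3)\sum_e|\partial_eX|\,|d_e|^2 .$$
Claim 3, Proposition 1(a) and Hölder's inequality give $\|\Delta\|_m\le m^{O(1)}L^5N^{-1/2}=o(1)$. By Hölder's inequality again, and since $e^{-2m}\le\psi\le4$,
$$|\varphi'(t)|\le\|\Delta\|_m\,4^{1/m}\varphi(t)^{1-1/m}=o(1)\,\varphi(t).$$
Integrating $(\ln\varphi)'$ from 0 to 1 proves the claim. □

Let $\ell(z)=e^{-m}+(1+e^{mz/\delta})^{-1}$. It satisfies
$$\mathbf 1[z\le-\delta]\le\ell(z)\le\mathbf 1[z\le\delta]+2e^{-m},$$
and its first three derivatives are $O((m/\delta)^3)\ell=o(L)\ell$. So all translates of $\ell(x+y)$ and $\ell(x)\ell(y)$ are tame. For $X,R$ as in Claim 4 we obtain, up to negligible terms,
$$\Pr[X+R\le x]\ \ge\ (1-o(1))\Pr[\xi+R\le x-2\delta],\tag{8}$$
$$\Pr[X\le x,\ R\le y]\ \ge\ (1-o(1))\,\Phi(x-2\delta)\Pr[R\le y-2\delta].\tag{9}$$
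The reverse inequalities hold with $1+o(1)$ and $+2\delta$. We refer to them by the same numbers.

### 3.4 The Lower Bounds

Considering separately $\lambda\le N^{1/(2k)}$ and $\lambda>N^{1/(2k)}$, we see that
$$\lambda^j/\sqrt N\le(1+\mu)\delta^{50}\qquad(0\le j<k).\tag{10}$$
The case $j=1$ bounds $\epsilon$. In this subsection we assume $\mu\le\ln N$. Then (3), (5), (7) and Proposition 1(a) show that, outside a negligible event,
$$|f(Y)-g(Z)-\mu Q(\sigma)|\le\delta^{10}.\tag{11}$$

Fix the target vertex $i$. Let $X$ be a unit path combination with $\omega:=\langle g,X\rangle\ge\delta^2$. Put
$$R=g/\omega-X,\qquad D=\sigma_i\big(R(Z)+\mu Q(\sigma)/\omega\big).$$
Then $R$ is orthogonal to $X$, and $\|R\|\le\delta^{-2}\le L$. So (8) and (9) apply to the pair $(\sigma_iX,D)$ conditionally on $\sigma$. By (11), outside a negligible event,
$$\sigma_iX(Z)+D\le-\delta\quad\text{implies that $f$ mislabels }i.\tag{12}$$

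**Claim 5.** Let $D^\pm$ have the law of $D$ given $\sigma_i=\pm1$. They can be coupled so that
$$\tfrac12\,\mathrm E|D^++D^-|\le\mu\tau_i/\omega+\delta.$$

**Proof.** Draw $\sigma^+$ conditioned on $\sigma_i=+1$. Choose $j$ uniformly among its $n$ negative vertices, and exchange the labels of $i$ and $j$. By symmetry, the result $\sigma^-$ has the law of $\sigma$ given $\sigma_i=-1$. Use the same variables $U_e$ for both. By (3) and (10), $\mathrm E|R(Z^{\sigma^+})-R(Z^{\sigma^-})|=o(\delta)$.

Put $\Lambda_a(\sigma)=\sum_{b\ne a}c_{ab}\sigma_b$. Distinct labels satisfy $\mathrm E[\sigma_b\sigma_{b'}]=-1/(N-1)$, so $\mathrm E\Lambda_a^2\le\tau_a^2N/(N-1)$. Direct calculation gives
$$Q(\sigma^+)-Q(\sigma^-)=\Lambda_i(\sigma^+)+\Lambda_i(\sigma^-)-2\big(\Lambda_j(\sigma^+)-c_{ij}\big).$$
The first two terms have total expected absolute value at most $2\tau_i+O(1/N)$. The last has second moment $O(1/N)\sum_a\tau_a^2=O(1/N)$. Hence $\frac12\mathrm E|Q(\sigma^+)-Q(\sigma^-)|\le\tau_i+O(N^{-1/2})$, and the claim follows. □

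**Proof of the lower bound in Theorem 1.** First let $f$ be any polynomial with $\tau\ge\delta$. Take $X=\tau^{-1}\sum c_{ab}P_{ab}$, so that $\omega=\tau$. By (8) and (12), up to a negligible term,
$$\mathrm{err}(f)\ge(1-o(1))\,\tfrac12\,\mathrm E\big[\Phi(-D^+-3\delta)+\Phi(-D^--3\delta)\big].$$

For all real $x,y$ we have $\frac12(\Phi(-x)+\Phi(-y))\ge\Phi(-|x+y|/2)$. For $x+y\ge0$ this says that a centered interval has the largest Gaussian measure among intervals of its length. For $x+y<0$ the left side is at least $1/2$. Also, $\Phi(-x)$ is convex on $x\ge0$. Jensen's inequality and Claim 5 now give
$$\mathrm{err}(f)\ge(1-o(1))\,\Phi(-\mu\tau_i/\tau)\ge(1-o(1))\,\Phi(-\mu).\tag{13}$$

Next let $\tau<\delta$. As in (7), $|Q(\sigma)|=O(m\delta)$ outside a negligible event. By (3) and (11), the hypothesis of Claim 2 holds.

Now take $f$ attaining $\mathrm{err}_k$. In the first case (13) is the desired bound. In the second, Claim 2 gives $\mathrm{err}_k\ge1/2-o(1)$, which suffices as $\Phi(-\mu)\le1/2$. □

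**Proof of Theorem 2(a).** For each $i$, form $g,c_{ab},\tau,\tau_i$ from $f_i$. If $\tau<\delta$ for some $i$, then Claim 2 gives $\mathrm{err}(f_i)\ge C^{-k}/3$. If $\tau\ge\delta$ and $\tau_i<\delta^2$ for some $i$, then (13) gives $\mathrm{err}(f_i)\ge1/2-o(1)$. In both cases we are done.

So assume $\tau_i\ge\delta^2$ for every $i\neq1$. For vertex $i$ we now use
$$X_i=\sum_{a\ne i}u_{ia}P_{ia},\qquad u_{ia}=c_{ia}/\tau_i,\qquad \omega=\tau_i,$$
and write $D_i$ for the corresponding $D$. Let $t=\sqrt{(2-\gamma/2)\ln N}$. Then $\mu\le(1-\gamma/8)t$ and $N\Phi(-t)=N^{\gamma/4-o(1)}$.

Let $I_i$ be the event $\sigma_iX_i(Z)\le-t$. Let $S$ count the vertices $i$ for which $I_i$ holds and $D_i\le t-1$. By (12), the rule fails when $S>0$, outside a negligible event.

By Claim 5 and Markov's inequality, $\min(D_i^+,D_i^-)\le t-2$ with probability at least $\gamma/9$. Hence $\Pr[D_i\le t-2]\ge\gamma/20$. Then (9) gives
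$$\mathrm E\,S\ge(\gamma/20-o(1))\,N\Phi(-t).$$

For $i\ne j$ we have $\langle X_i,X_j\rangle=u_{ij}u_{ji}$, and $\sum_{i\neq j}|u_{ij}u_{ji}|\le N$. So at most $N^{1+\gamma/8}$ ordered pairs have $|\langle X_i,X_j\rangle|>N^{-\gamma/8}$. For these pairs and for $i=j$, we use $\Pr[I_i\cap I_j]\le\Pr[I_i]=(1+o(1))\Phi(-t)$.

For any other pair, the polynomial $X_j-\langle X_i,X_j\rangle X_i$ is orthogonal to $X_i$. By Proposition 1(a), its value differs from that of $X_j$ by $o(1/\ln N)$ outside a negligible event. Applying (9) to it, and then (8) to $X_j$, gives $\Pr[I_i\cap I_j]\le(1+o(1))\Phi(-t)^2$. Therefore
$$\mathrm E\,S^2\le(1+o(1))(N\Phi(-t))^2+O(N^{\gamma/8})\,N\Phi(-t)=(1+o(1))(N\Phi(-t))^2.$$
It follows that $\Pr[S>0]\ge(\mathrm ES)^2/\mathrm ES^2\ge(\gamma/20)^2-o(1)$. □

### 3.5 The Upper Bounds

Here $\sigma$ is any fixed labeling with $\sigma_1=+1$, and $\mu$ is unrestricted. For `LinPseudoBP`, let $b_t$ count the sequences of $k$ steps $\pm1$ that start at 0, stay positive afterwards, and end at $t$. For `LinBP`, let $b_k=1$ and all other $b_t=0$.

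**Claim 6.** Outside a negligible event, the value (2) satisfies
$$\Big|x_i-\mu\sigma_i-\sum_tb_tP^{(t)}_{1i}(Z)\Big|\le(1+\mu)\delta^{10}.$$

**Proof.** For an edge that a walk uses once, write $Y_e=\epsilon\sigma_e+s_eZ_e$. For an edge used $l\ge2$ times, write $Y_e^l=\mathrm E\,Y_e^l+O(1)Z_e$. Here $\mathrm E\,Y_e^l$ is bounded and $\mathrm E\,Y_e^2=1+O(\epsilon)$. Expand (2), and group the terms by the equalities among $w_0,\dots,w_k$ and by the summand chosen on each edge. There are $O(1)$ groups.

Fix a group, and let $T$ be the set of edges contributing a factor $Z_e$. Suppose that there are $s$ single-use edges outside $T$, $t$ single-use edges in $T$, and $d$ repeated edges. Then $s+t+2d\le k$. Let the walk have $v$ vertices other than $1$ and $i$, of which $u$ are not touched by $T$. There are $O(N^{v-u})$ monomials $Z^T$, and each arises $O(N^u)$ times. So the normalized contribution has $L^2$ norm
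$$O\big(\lambda^sN^{(v+u-s-k+1)/2}\big).$$

Connectivity gives $v\le s+t+d-1$. Next, identify all vertices except the $u$ untouched ones. The edges of $T$ become loops, so the other edges connect $u+1$ vertices, and $u\le s+d$. The walk also becomes closed, so a single-use edge is not a bridge. Thus $u\le s+d-1$ if $s\ge1$. Altogether,
$$v+u-s\le k-1-\mathbf 1[s\ge1].$$

Groups with $1\le s<k$ therefore have norm $O(\lambda^s/\sqrt N)$. For $s=k$, simple paths contribute $(1+O(1/N))\mu\sigma_i$, and the other groups contribute $O(\mu/N)$.

A group with $s=0$ has norm $O(N^{-1/2})$ unless all the inequalities above are equalities. In that case the walk spans a tree, each repeated edge is used exactly twice, and $T$ is the path from 1 to $i$. Such a group contributes $P^{(t)}_{1i}(Z)$, with an error of norm $O(\epsilon+1/N)$. Each of its steps either goes to a new vertex or returns to the parent. So the group is determined by its sequence of distances from vertex 1, and there are $b_t$ such groups. For `LinBP` no return is possible, since the first return would be a backtrack.

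By (10), the total error has norm $O((1+\mu)\delta^{50})$. Proposition 1(a) completes the proof. □

**Proof of the upper bound in Theorem 1, and of Theorem 2(b).** Apply Claim 6, and (8) with $X=\sigma_iP_{1i}$ and $R=0$. For $\mu\le\ln N$, the error of `LinBP` is $(1+o(1))\Phi(-\mu)$. Since $\mu-(1+\mu)\delta^{10}$ increases with $\mu$, for every $\mu\ge\sqrt{2\ln N}$ the error is at most $(1+o(1))\Phi(-\sqrt{2\ln N})=o(1/N)$. A union bound gives Theorem 2(b). □

**Proof of Theorem 3.** For even $k$, only $t=k,k-2,\dots,2$ occur in Claim 6. Apply Claim 4 for these degrees in decreasing order. Each application replaces $P^{(t)}_{1i}$ by an independent normal variable, with the lower-degree terms as $R$. The test functions are Gaussian averages of translates of $\ell(b_tx+y)$, so they are tame. As in (8), the error is $(1+o(1))\Phi(-\mu/(\sum_tb_t^2)^{1/2})$.

To evaluate the sum, take two step sequences with the same endpoint, delete their first steps, and join one to the reverse of the other. This is a bijection onto the Dyck paths of length $2k-2$. Hence $\sum_tb_t^2=\mathrm{Cat}_{k-1}$. □

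**Proof of Theorem 4(b).** We use $f=P_{1i}$ with $k=O(\ln N)$. Paths $K,K'$ from 1 to $i$ satisfy $\mathrm E\,Y^K=\epsilon^k\sigma_i$ and $\mathrm E[Y^KY^{K'}]\le\epsilon^{2k}(C/\epsilon^2)^{|K\cap K'|}$. So, for fixed $K$ and uniformly random $K'$,
$$\frac{\mathrm E f(Y)^2}{(\mathrm Ef(Y))^2}\le\sum_{T\subseteq K}(C/\epsilon^2)^{|T|}\Pr[T\subseteq K'].$$

Put $y=2C/\lambda^2=o(1)$. A set $T\ne K$ consists of a prefix and a suffix, possibly empty, and some number $b$ of interior segments. It touches $|T|+b$ internal vertices, and each interior segment has at most $2k$ placements in $K'$. Hence $\Pr[T\subseteq K']\le(2k)^b(2/N)^{|T|+b}$. These sets contribute at most
$$(1-y)^{-2}\sum_{b\ge0}\Big(\frac{4k^2y}{N(1-y)}\Big)^b=1+o(1).$$
The set $T=K$ contributes at most $Ny^k$, which is $o(1)$ for $k=\lceil\ln N/\ln(1/y)\rceil+1$. Chebyshev's inequality completes the proof. □

## 4 Concluding Remarks

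For dense planted bisections, the algorithm of [OW05] is asymptotically optimal among quadratic rules. For every larger fixed degree, linearized belief propagation is optimal.

The constant failure probability in Theorem 2(a) cannot in general be replaced by $1-o(1)$. Fix $h\ge2$ and take $f_i=\sum_{a\le h,\,a\ne i}P_{ia}$. Here $g=f_i$ before scaling, since a path has no nonempty even subset. With probability tending to $2^{1-h}$, the first $h$ labels are all positive, and then $\sigma_iQ(\sigma)\ge\sqrt{h-1}$ for every $i$. By (8) and (11), the rule succeeds with high probability on this event if $2\ln N/(h-1)\le\mu^2\le\ln^2N$.

Three cases remain open. The first is sparse graphs, where the constants in Proposition 1 are unbounded. The second is constant $\lambda$, where Theorem 4(a) reaches only degree $\ln N/\ln\ln N$ up to a constant. The third is runs of three or more rounds in which the thresholds of [OW05] become active, since those need not be degree-$k$ rules.

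## References

[CK01] A. Condon and R. Karp, Algorithms for graph partitioning on the planted partition model, *Random Structures and Algorithms* 18, 116–140, 2001.

[CW01] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* 8, 233–248, 2001.

[DKLP25] I. Diakonikolas, D. Kane, S. Liu, and T. Pittas, PTF testing lower bounds for non-Gaussian component analysis, arXiv:2511.19398, 2025.

[DSTW10] I. Diakonikolas, R. Servedio, L.-Y. Tan, and A. Wan, A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions, in *Proc. CCC*, 2010.

[Hetal26] J.-T. Hsieh, D. Kane, P. Kothari, J. Li, S. Mohanty, and S. Tiegel, Rigorous implications of the low-degree heuristic, arXiv:2601.05850, 2026.

[HS17] S. Hopkins and D. Steurer, Efficient Bayesian estimation from few samples: community detection and related problems, in *Proc. FOCS*, 2017.

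[Mas14] L. Massoulié, Community detection thresholds and the weak Ramanujan property, in *Proc. STOC*, 2014.

[MNS16] E. Mossel, J. Neeman, and A. Sly, Consistency thresholds for the planted bisection model, *Electron. J. Probab.* 21, 2016.

[MOO10] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, *Ann. of Math.* 171, 295–341, 2010.

[MW22] A. Montanari and A. Wein, Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation, arXiv:2212.06996, 2022.

[NPR10] I. Nourdin, G. Peccati, and G. Reinert, Stein's method and stochastic analysis of Rademacher functionals, *Electron. J. Probab.* 15, 2010.

[NR14] I. Nourdin and J. Rosiński, Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws, *Ann. Probab.* 42, 2014.

[OD14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

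[OW05] M. Onsjö and O. Watanabe, Simple algorithms for graph partition problems, Research Report C-212, Tokyo Institute of Technology, 2005.

[SW22] T. Schramm and A. Wein, Computational barriers to estimation from low-degree polynomials, *Ann. Statist.* 50, 2022.

[SW25] Y. Sohn and A. Wein, Sharp phase transitions in estimation with low-degree polynomials, arXiv:2502.14407, 2025.

[Yu26] X. Yu, Analysis of polynomial threshold functions on random regular graphs: computational complexity of detecting noisy random lifts, arXiv:2608.28539, 2026.

[YW07] M. Yamamoto and O. Watanabe, Belief propagation and spectral methods, Research Report C-248, Tokyo Institute of Technology, 2007.
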